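# Sharp Decoupling Inequalities for the Fourth Moments and Kurtoses of Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best constants in the comparison of the fourth moment of a real martingale with that of its decoupled version. If $d_1,\dots,d_n$ are martingale differences in $\mathbb L^4$ and $e_1,\dots,e_n$ is a decoupled tangent sequence, then
$$
\frac1{13}\,\mathbb E\Big(\sum_{i=1}^n e_i\Big)^4\le \mathbb E\Big(\sum_{i=1}^n d_i\Big)^4\le K\,\mathbb E\Big(\sum_{i=1}^n e_i\Big)^4,
$$
where
$$
K=\max_{0<u<1}\frac{(1+u+u^2)^4}{1-3u^4+6u^6+9u^8}=15.465\ldots
$$
If the conditional third moments vanish, as they do for conditionally symmetric differences, $K$ can be replaced by $(1+2^{1/4}+2^{1/2})^4/(7+6\sqrt2)=10.887\ldots$. None of these three constants can be improved uniformly in $n$, even for randomly stopped sums of independent centered variables. For arbitrary adapted summands, we show that the best upper constant for the centered fourth moment lies between $16.2$ and $97$, and is therefore larger than $K$.

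## 1. Introduction

### 1.1 Background of sharp decoupling inequalities

Tangent decoupling compares a sum $S_n=\sum_{i\le n}d_i$ of adapted variables with a sum $S_n'=\sum_{i\le n}e_i$ of conditionally independent variables that have the same conditional laws [5, 13]. For martingale differences, the $p$-th moments of the two sums are comparable in both directions (Hitczenko, 1988 [8]). Hitczenko also proved that $\|S_n\|_p\le D\|S_n'\|_p$ with $D$ independent of $p\ge1$, first for transforms of a Rademacher sequence (1993 [9]) and then in general (1994 [10]). Klass [11, 12] obtained two-sided comparisons for randomly stopped sums. The corresponding constants in Banach spaces are studied by Cox and Veraar [3] and by Cox and Geiss [2].

Less is known about exact values. De la Peña, Yao, Alemayehu and de la Peña (2025 [7]), extending the result of [6] on stopped sums, proved the sharp inequality
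$$
\operatorname{Var}(S_n)\le 2\operatorname{Var}(S_n')
$$
for arbitrary square-integrable summands. They proposed an extension to higher even centered moments, and mentioned the kurtosis in particular. For martingales the two variances are equal, so the fourth moment is the first even moment at which decoupling has a cost.

The expression $2^{p-1}$ discussed in [7] would suggest the constant $8$ at $p=4$. Brownian motion already rules this out. Davis (1976 [4]) showed that the best constant in $\mathbb EB_\tau^4\le c\,\mathbb E\tau^2$ is $(3+\sqrt6)^2$, and the decoupled fourth moment is $3\mathbb E\tau^2$. The decoupling constant is thus at least $5+2\sqrt6\approx9.90$. This is the best lower bound that we know how to extract from the literature. We show that it is not the true value, even for Rademacher transforms. The extremal martingales take two-valued steps of geometrically growing size and stop at the first loss.

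In the opposite direction, the closest result is Wang's sharp inequality for the conditional square function (1991 [14]). It yields the constant $13$ when the conditional third moments vanish (Remark 2.2). We prove that $13$ is valid for all martingales.

Section 2 contains the lower bound. In Section 3 we prove the main result, Theorem 3.1, which gives the two sharp upper bounds. Section 4 treats randomly stopped sums and sums with a drift. The proofs follow Burkholder's method of special functions [1]; our contribution is the choice of the functions and their verification.

### 1.2 Definitions and reduction to one step

**Definition 1.1.** Let $\{d_i\}$ and $\{e_i\}$ be adapted to a filtration $\{\mathcal F_i\}$. We call $\{e_i\}$ a **decoupled version** of $\{d_i\}$ if there is a $\sigma$-algebra $\mathcal G$ given which the $e_i$ are independent and
$$
\mathcal L(e_i|\mathcal G)=\mathcal L(e_i|\mathcal F_{i-1})=\mathcal L(d_i|\mathcal F_{i-1})\quad\text{for all } i.
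$$

Such a version always exists on an enlarged probability space [5, 13]. All variables below are real and belong to $\mathbb L^4$.

Suppose that $\mathbb E[d_i|\mathcal F_{i-1}]=0$. Put $s_i=\mathbb E[d_i^2|\mathcal F_{i-1}]$ and $V_k=s_1+\dots+s_k$, with $S_0=V_0=0$. Expanding $(S_n')^4$ conditionally on $\mathcal G$ gives
$$
\mathbb E(S_n')^4=\sum_{i=1}^n\mathbb E\big(d_i^4+6V_{i-1}s_i\big).\tag{1.1}
$$
For $m\in\mathbb R$, $v\ge0$ and a centered variable $d$, we therefore write
$$
s=\mathbb Ed^2,\qquad I(m,d)=\mathbb E(m+d)^4-m^4,\qquad J(v,d)=\mathbb Ed^4+6vs.
$$
Thus $I$ and $J$ are the increments of the two fourth moments when the step $d$ is taken from the state $(S,V)=(m,v)$.

**Lemma 1.2.** *Let $c_1,c_2\in\mathbb R$, and let $\Phi$ be continuous on $\mathbb R\times[0,\infty)$ with $0\le\Phi(m,v)\le c(m^4+v^2)$ for some $c$. Suppose that*
$$
\mathbb E\Phi(m+d,v+s)-\Phi(m,v)+c_1I(m,d)+c_2J(v,d)\le0\tag{1.2}
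$$
*for all $m$, $v$ and all centered $d$. Then $c_1\mathbb ES_n^4+c_2\mathbb E(S_n')^4\le0$ for all martingale differences. If (1.2) is assumed only when $\mathbb Ed^3=0$, the conclusion holds whenever $\mathbb E[d_i^3|\mathcal F_{i-1}]=0$ for all $i$.*

*Proof.* Apply (1.2) at $(S_{i-1},V_{i-1})$ to the conditional law of $d_i$. Take expectations, sum over $i$, and use $\Phi(S_n,V_n)\ge0=\Phi(0,0)$. ∎

Both of our functions satisfy $\Phi(tm,t^2v)=t^4\Phi(m,v)$ for all real $t$, so (1.2) may be rescaled.

## 2. Lower bound via tangent decoupling

**Theorem 2.1.** *For martingale differences $d_1,\dots,d_n$ and a decoupled version $e_1,\dots,e_n$,*
$$
\mathbb E(S_n')^4\le13\,\mathbb ES_n^4.
$$
*No smaller constant works for all $n$, even for conditionally symmetric differences.*

*Proof.* We verify (1.2) with $(c_1,c_2)=(-13,1)$ for the nonnegative function
$$
H(m,v)=(v-2m^2)_+^2\Big(3-\frac{m^2}v\Big),\qquad H(m,0)=0.
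$$
It is $C^1$ for $v>0$, and it equals $3v^2-13vm^2+16m^4-4m^6/v$ when $v>2m^2$. In that region $H_{vv}=6-8m^6/v^3>0$. Hence $H$ is convex in $v$.

We may assume that $s>0$ and, by scaling, that $v+s=2$. Put
$$
\chi(z)=H(z,2)=2(1-z^2)_+^2(6-z^2),
$$
$$
k(m)=H_v(m,2)=(12-13m^2+m^6)\mathbf 1_{\{|m|\le1\}}.
$$
Then $H(m,v)\ge\chi(m)-sk(m)$ and $J\le\mathbb Ed^4+12s$. With $z=m+d$, we also have $I=\mathbb E\,d^2(z^2+2zm+3m^2)$. It is therefore enough to prove, for all real $m$ and $z$, that
$$
\chi(z)-\chi(m)-\chi'(m)(z-m)\le(z-m)^2\big[12z^2+28zm+38m^2-12-k(m)\big].\tag{2.1}
$$

First let $|m|\le1$ and $z^2\le6$. Then $\chi(z)\le2(1-z^2)^2(6-z^2)$. After $\chi(z)$ is replaced by this polynomial, the right side of (2.1) minus the left side equals
$$
(z-m)^2\Big[2(z^2+zm-1)^2+m^2\big(3+4(z+m)^2+6m^2-m^4\big)\Big]\ge0.
$$

Next let $|m|\le1$ and $z^2>6$. Here $\chi(z)=0$, $|z-m|>1.4$, and
$$
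|\chi'(m)|=4|m|(1-m^2)(13-3m^2)\le21.
$$
The left side of (2.1) is thus at most $15(z-m)^2$. The bracket on the right is at least $\frac{130}{19}z^2-24>17$.

Finally let $|m|>1$; by symmetry, $m>1$. The left side is $\chi(z)$, and the bracket is at least $\frac{65}3m^2-12>0$. This settles the case $|z|\ge1$. For $|z|<1$, both factors on the right increase with $m\ge1$, and the case $m=1$ was proved above.

For sharpness, fix $0<\varepsilon<1$ and let $r=(1-\varepsilon)^{-1/4}$. Let the $X_i$ be independent, equal to $\pm r^i$ with probability $\varepsilon/2$ each and to $0$ otherwise. Let $\tau$ be the first $i$ with $X_i\ne0$, and put $d_i=X_i\mathbf 1_{\{\tau\ge i\}}$. Then $\mathbb ES_n^4=n\varepsilon/(1-\varepsilon)$, and (1.1) gives
$$
\frac{\mathbb E(S_n')^4}{\mathbb ES_n^4}=\frac1n\sum_{i=1}^n\Big(1+6\varepsilon\sum_{j=1}^{i-1}r^{-2j}\Big)\longrightarrow1+\frac{6\varepsilon}{r^2-1}\qquad(n\to\infty).
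$$
This limit tends to $13$ as $\varepsilon\to0$. ∎

**Remark 2.2.** Wang's inequality [14] at $p=4$ reads $\mathbb EV_n^2\le4\mathbb ES_n^4$, and the single-jump example above is the usual extremal example for inequalities of that type. By (1.1), it implies $\mathbb E(S_n')^4\le12\mathbb ES_n^4+\sum\mathbb Ed_i^4$. If the conditional third moments vanish, the last sum is at most $\mathbb ES_n^4$, and the constant $13$ follows. That last estimate fails for general martingales, which is why the function $H$ is needed.

## 3. Upper bound for the fourth moment and kurtosis via tangent decoupling

Define
$$
\Psi(u)=\frac{(1+u+u^2)^4}{1-3u^4+6u^6+9u^8},\qquad0<u<1.
$$
The derivative $\Psi'$ has the sign of
$$
1+2u+3u^3-12u^5-3u^6-15u^7-9u^8.
$$
By Descartes' rule, this polynomial has exactly one positive root $u_*$. Evaluation at the endpoints gives
$$
0.6733572<u_*<0.6733573.\tag{3.1}
$$
We set
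$$
K=\Psi(u_*)=\max\Psi,\qquad K_{\rm sym}=\Psi(2^{-1/4})=\frac{(1+2^{1/4}+2^{1/2})^4}{7+6\sqrt2}.
$$

**Theorem 3.1 (Decoupling inequality for the fourth moment).** *Let $d_1,\dots,d_n$ be martingale differences with a decoupled version $e_1,\dots,e_n$.*

*(a) We have $\mathbb ES_n^4\le K\,\mathbb E(S_n')^4$.*

*(b) If also $\mathbb E[d_i^3|\mathcal F_{i-1}]=0$ for all $i$, then $\mathbb ES_n^4\le K_{\rm sym}\,\mathbb E(S_n')^4$.*

*In each case no smaller constant works for all $n$. In (b), this is so even for predictable transforms of a Rademacher sequence.*

The special function will be rational. The following lemma controls its only nonpolynomial term.

**Lemma 3.2.** *Let $d$ be centered with variance $s$, and let $\xi>0$. Put $z=1+d$, $y=1+s+\xi$ and*
$$
P=z^2-yz+\xi=d^2-s-(y-2)d.
$$
*Then*
$$
\mathbb E\frac{z^2\xi^2}{z^2+\xi}\le\frac{\xi^2}y+\mathcal E,\qquad\text{where }\ \mathcal E=\frac\xi{y^2}\Big(\mathbb EP^2-\frac{(\mathbb E\,dP)^2}y\Big).
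$$
*Equality holds if $P=0$ almost surely.*

*Proof.* For every real $t$,
$$
\frac{z^2\xi}{z^2+\xi}\le\xi t^2+z^2(1-t)^2,
$$
because the left side is the minimum of the right side over $t$. Take $t=(z+\varepsilon)/y$ with $\varepsilon$ constant. Since $\mathbb EP=0$ and $yz-z^2=\xi-P$, the expectation of the right side is
$$
\frac\xi y+\frac{\mathbb EP^2+2\varepsilon\,\mathbb E\,dP}{y^2}+\frac{\varepsilon^2}y.
$$
Choose $\varepsilon=-\mathbb E(dP)/y$ and multiply by $\xi$. If $P=0$, then $z^2+\xi=yz$, and both sides of the asserted inequality equal $\xi^2/y$. ∎

*Proof of Theorem 3.1.*

**Step 1: the extremal martingales.** For $0<u<1$, put $N=1+u+u^2+u^3$ and
$$
a=\frac{1-u}u,\qquad b=\frac{u^3}N,\qquad\theta=a-b,\qquad w_0=\frac{ab}{1-u^2},\qquad v_0=u^2w_0.
$$
Let $\zeta_u$ equal $a$ with probability $u^4$ and $-b$ otherwise. It is centered, with variance $ab$ and third moment $ab\theta$. From the state $(1,v_0)$, this step leads either to the rescaled state $(u^{-1},u^{-2}v_0)$ or to $(1-b,w_0)$.

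The variable $uN\zeta_u$ is a centered Bernoulli variable with parameter $u^4$, and $(uN)^2v_0=u^6+u^8$. It follows that
$$
I(1,\zeta_u)=\frac{(1-u^4)(1+u+u^2)^4}{N^4},\qquad J(v_0,\zeta_u)=\frac{(1-u^4)(1-3u^4+6u^6+9u^8)}{N^4}.\tag{3.2}
$$

Let the $X_i$ be independent, with $X_i$ distributed as $u^{-i}\zeta_u$. Let $\tau$ be the first $i$ with $X_i<0$, and put $d_i=X_i\mathbf 1_{\{\tau\ge i\}}$. The event $\{\tau\ge i\}$ has probability $u^{4(i-1)}$, and on it
$$
u^iS_{i-1}=1-u^{i-1},\qquad u^{2i}V_{i-1}=v_0(1-u^{2i-2}).
$$
Consequently,
$$
\frac{\mathbb ES_n^4}{\mathbb E(S_n')^4}=\frac{\sum_{i\le n}I(1-u^{i-1},\zeta_u)}{\sum_{i\le n}J(v_0(1-u^{2i-2}),\zeta_u)}\longrightarrow\Psi(u).
$$
For $u=2^{-1/4}$, the variable $\zeta_u$ is a multiple of a Rademacher variable. This proves both sharpness assertions.

**Step 2: the special function.** From now on, $u=u_*$ in case (a), $u=2^{-1/4}$ in case (b), and $C=\Psi(u)$. In case (b) we have $\theta=0$, and we consider only steps with $\mathbb Ed^3=0$.

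Put $\lambda=u(1-b)$ and $\rho=\lambda/v_0$, so that $\rho w_0=(1+a)(1-b)$. Define
$$
G(m,v)=\frac{(m^2-\lambda\rho v)^2(\gamma m^2+\eta\rho v)}{m^2+\rho v},\qquad G(0,0)=0,
$$
where $\gamma$ and $\eta$ solve
$$
\gamma+\lambda\eta=\frac{b(3+\theta)/u-3Cv_0w_0}{(1-\lambda)(1-\lambda^2)},\qquad\gamma+(2\lambda-1)\eta=\frac{6Cv_0w_0}{\lambda(1-\lambda^2)}.\tag{3.3}
$$
We also use the constants
$$
R=\rho+1,\quad x_0=1+\lambda,\quad y_0=2+\theta,\quad L=x_0^2(\gamma-\eta),\quad\mu=C-1-\gamma,
$$
$$
p_1=\frac{(R-x_0)^2}{Rx_0y_0^2},\qquad p_2=\frac1{y_0}\Big(\frac R{x_0^2}-\frac1R\Big),\qquad p_3=\frac R{x_0^2}.
$$
All of these are explicit rational functions of $u$. Substituting (3.1), or $u=2^{-1/4}$, gives the following values, each with error less than $10^{-4}$.

| | case (a) | case (b) |
|---|---|---|
| $C$ | 15.4651 | 10.8878 |
| $x_0$ | 1.5888 | 1.6818 |
| $y_0$ | 2.3596 | 2 (exactly) |
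| $R$ | 12.6566 | 8.8886 |
| $\gamma$ | 1.3566 | 1.8384 |
| $\eta$ | 0.0051 | 0.1456 |
| $L$ | 3.4118 | 4.7879 |
| $\mu$ | 13.1084 | 8.0494 |
| $p_1$ | 1.0941 | 0.8686 |
| $p_2$ | 2.0914 | 1.5151 |
| $p_3$ | 5.0138 | 3.1426 |

The table will be used only for inequalities with a positive margin; all identities below are exact. Since $\gamma,\eta>0$, we have $G\ge0$. By Lemma 1.2, it remains to show that
$$
F:=\mathbb EG(m+d,v+s)-G(m,v)+I(m,d)-CJ(v,d)\le0.
$$

**Step 3: a critical point of $F$.** The function $G$ and its gradient vanish at $(1-b,w_0)$, because $\lambda\rho w_0=(1-b)^2$. At $(1,v_0)$, direct calculation gives
$$
G=(1-\lambda)(1-\lambda^2)(\gamma+\lambda\eta),\qquad G_v=-\rho(1-\lambda^2)\big(\gamma+(2\lambda-1)\eta\big).
$$
By (3.3) and Euler's relation $mG_m+2vG_v=4G$,
$$
G_m(1,v_0)=\frac{4b(3+\theta)}u,\qquad G_v(1,v_0)=-6Cw_0.\tag{3.4}
$$

Restrict $F$ to centered steps with two values $a'>0$ and $-b'<0$. It is then a smooth function of $(m,v,a',b')$ near the *base point* $(1,v_0,a,b)$. Homogeneity, (3.2) and (3.4) show that, at this point,
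$$
F=0,\qquad F_m=(u-1)G_m(1,v_0)+ab(12+4\theta)=0,
$$
$$
F_v=(u^2-1)G_v(1,v_0)-6Cab=0.
$$
Euler's relation for $F$ now gives $aF_{a'}+bF_{b'}=0$. In case (b), the base point is therefore critical among steps with $a'=b'$.

In case (a) we need one more direction. Keep $G$ and $C$ fixed, and follow the curve $t\mapsto(1,v_0(t),a(t),b(t))$ obtained by using $t$ in place of $u$ in Step 1. By homogeneity, along this curve
$$
F=(1-t^4)\,G\big(1-b(t),w_0(t)\big)+\big(\Psi(t)-C\big)\,J(v_0(t),\zeta_t).
$$
Both terms have derivative zero at $t=u_*$. The tangent to $(a(t),b(t))$ is not parallel to $(a,b)$, because $b(t)/(a(t)+b(t))=t^4$. Hence the full gradient of $F$ vanishes at the base point.

**Step 4: a bound for an arbitrary step.** We may assume that $s>0$. By scaling, and by continuity at $m=0$, we may also assume that $m=1$. Put
$$
\xi=\rho(v+s),\qquad x=1+\rho v,\qquad y=x+Rs=1+s+\xi.
$$
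Then $1\le x\le y$, and $(x,y)=(x_0,y_0)$ at the base point. With $\beta=(1+2\lambda)\gamma-\eta$, polynomial division gives
$$
G(m,v)=\gamma m^4-\beta m^2\rho v+\lambda^2\eta(\rho v)^2+L\,\frac{m^2(\rho v)^2}{m^2+\rho v}.
$$
We also have the identity
$$
\frac{\xi^2}y-\frac{(\rho v)^2}x=s\Big(\frac{\rho^2}R-f(x,y)\Big),\qquad f(x,y):=\frac{(R-x)^2}{Rxy}.
$$
Lemma 3.2 therefore yields
$$
F\le s(\ell-Lf)+4(1+\gamma)\mathbb Ed^3-\mu(\mathbb Ed^4-s^2)+L\mathcal E,\tag{3.5}
$$
where
$$
\ell=6(1+\gamma)-\mu s-6Cv-\beta(\rho+\xi)+\lambda^2\eta\rho(\xi+\rho v)+L\rho^2/R
$$
is an affine function of $(x,y)$.

We identify $\ell$ by means of Step 3. For a two-valued step, put $\theta'=a'-b'$. Then $d^2=\theta'd+s$ and $P=(\theta'+2-y)d$. Near the base point, the right side of (3.5) is thus
$$
s\big[\ell-Lf+4(1+\gamma)\theta'-\mu\theta'^2\big]+O\big((\theta'+2-y)^2\big).\tag{3.6}
$$
At the base point $P=0$, so (3.5) is an equality there. The difference of its two sides is smooth and nonnegative, so their gradients agree there as well.

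By Step 3, the bracket in (3.6) consequently has value zero and gradient zero at the base point. In case (a), the gradient is taken in the local coordinates $(x,y,\theta')$. In case (b), it is taken in $(x,y)$, with $\theta'=0$. We conclude that $4(1+\gamma)=2\mu\theta$ in case (a), and that in both cases $\ell+\mu\theta^2$ is the tangent plane of $Lf$ at $(x_0,y_0)$.

Put $h=x-x_0$ and $\Delta=y-y_0$. Since $f=(R/x-2+x/R)/y$, the difference between $f$ and its tangent plane is $B/y$, where
$$
B=p_1\Delta^2+p_2h\Delta+p_3\frac{h^2}x.
$$
Now return to an arbitrary step $d$, and put $Q=d^2-s-\theta d$. Then $P=Q-\Delta d$, and in both cases
$$
4(1+\gamma)\mathbb Ed^3-\mu(\mathbb Ed^4-s^2)=\mu\theta^2s-\mu\mathbb EQ^2.
$$
With $\nu=\mu/L$, inequality (3.5) becomes
$$
\frac yLF\le\frac\xi y\Big(\mathbb EP^2-\frac{(\mathbb E\,dP)^2}y\Big)-\nu y\,\mathbb EQ^2-sB.\tag{3.7}
$$
In both remaining steps we use the following inequality, valid for every real $g$:
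$$
\frac{\Delta^2}y\ge2g\Delta-g^2y=(2-g)g\Delta-y_0g^2.\tag{3.8}
$$

**Step 5: conclusion in case (a).** Put $\omega=1-1/y$. Then $\xi/y\le\omega$, and $\nu>3.8$. Maximizing a quadratic in $Q$ gives
$$
\omega(Q-\Delta d)^2-\nu yQ^2\le\Big(\omega+\frac{\omega^2(1-\omega)}{\nu-\omega(1-\omega)}\Big)\Delta^2d^2\le(\omega+0.043)\Delta^2d^2,
$$
where we used $\omega^2(1-\omega)\le4/27$ and $\omega(1-\omega)\le1/4$. Since $p_1>1.093$ and $p_3>5$, it suffices by (3.7) to show that
$$
\Big(0.05+\frac1y\Big)\Delta^2+p_2h\Delta+\frac{5h^2}x\ge0.\tag{3.9}
$$
Here $0<p_2<2.1$, $x_0<1.59$ and $y_0<2.36$. The inequality is clear when $h\Delta\ge0$.

Suppose that $h=-g<0<\Delta$. By (3.8), the left side of (3.9) is at least
$$
0.05\Delta^2-(0.1+g)g\Delta+(5/x-2.36)g^2.
$$
This is nonnegative if $(0.1+g)^2\le1/x-0.472$. We have $0.1+g\le1.69-x$ and $1/x\ge1.6-0.64x$, so it is enough that
$$
(1.69-x)^2\le1.128-0.64x\qquad(1\le x\le1.59).
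$$
This holds at both endpoints, and hence throughout by convexity.

Suppose that $\Delta<0<h$, so that $x\le y<2.36$. If $|\Delta|\le h$, then (3.9) follows from $5/x>2.1$. Otherwise $x-x_0<y_0-y\le y_0-x$, so $x<2$. Then (3.9) follows from
$$
4\Big(0.05+\frac1y\Big)\frac5x>4.7>p_2^2.
$$
This proves (a).

**Step 6: conclusion in case (b).** Now $\mathbb E\,dQ=0$, so $\mathbb EP^2=\mathbb EQ^2+s\Delta^2$ and $\mathbb E\,dP=-s\Delta$. Since $\nu>1$, the coefficient of $\mathbb EQ^2$ in (3.7) is negative. It remains to show that
$$
B\ge\frac{\xi(\xi+1)}{y^2}\Delta^2.
$$
Put $r=\rho/R$ and $\kappa=1-r^2$. The number $t=(\xi+1)/y$ equals $r+(1-r)x/y$. Convexity of the square and the bound $t\ge r$ give
$$
\frac{\xi(\xi+1)}{y^2}=t^2-\frac ty\le r^2+\frac{\kappa x-r}y.
$$
The table shows that $p_1-r^2>0.08$, $r-\kappa x_0>0.53$, $0.21<\kappa<0.22$ and $1.5<p_2<1.516$. It is therefore enough to prove that
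$$
\Big(0.08+\frac{0.53-\kappa h}y\Big)\Delta^2+p_2h\Delta+\frac{3.14h^2}x\ge0.\tag{3.10}
$$
This is clear if $h,\Delta\le0$. If $h,\Delta\ge0$, it follows from $\kappa\Delta/y<p_2$.

Suppose that $h=-g<0<\Delta$, so that $g<0.69$. By convexity, $3.14/x\ge1.86+1.1g$. Replace $0.53-\kappa h$ by the smaller number $0.53+0.21g$ and apply (3.8). The left side of (3.10) is then at least
$$
0.08\Delta^2-(0.456+0.11g+0.21g^2)g\Delta+(0.8+0.68g)g^2.
$$
This is nonnegative if
$$
(0.456+0.11g+0.21g^2)^2\le0.32(0.8+0.68g).
$$
The last inequality holds at $g=0$ and at $g=0.69$, and hence between them by convexity.

Suppose that $\Delta<0<h$, so that $x\le y<2$ and $0.53-\kappa h>0$. If $|\Delta|\le h$, then (3.10) follows from $3.14/x>p_2$. Otherwise $x<(x_0+2)/2<1.85$, and
$$
0.53-\kappa h\ge0.265(2+\Delta)=0.265y.
$$
Then (3.10) follows from $4(0.345)(3.14/1.85)>2.34>p_2^2$. This proves (b). ∎

For a nonzero centered variable $X$, write $\operatorname{Kurt}(X)=\mathbb EX^4/(\mathbb EX^2)^2$.

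**Theorem 3.3 (Decoupling inequality for the kurtosis).** *For martingale differences with $\mathbb ES_n^2>0$,*
$$
\frac1{13}\operatorname{Kurt}(S_n')\le\operatorname{Kurt}(S_n)\le K\operatorname{Kurt}(S_n'),
$$
*and both constants are best possible. Moreover, for $0<t<1$,*
$$
\mathbb P\big(S_n^2>t\,\mathbb ES_n^2\big)\ge\frac{(1-t)^2}{K\operatorname{Kurt}(S_n')}.
$$

*Proof.* Since $\mathbb ES_n^2=\mathbb EV_n=\mathbb E(S_n')^2$, the first assertion restates Theorems 2.1 and 3.1(a). The second follows from the Paley–Zygmund inequality applied to $S_n^2$. ∎

## 4. Bounding the fourth moment of randomly stopped sums and sums with a drift

All the extremal examples above are stopped sums. We therefore obtain the exact constants for the following fourth-moment comparison, which is of the type studied by Klass [11, 12].

**Theorem 4.1.** *Let $X_1,X_2,\dots$ be independent centered variables in $\mathbb L^4$, not necessarily identically distributed, and put $T_k=X_1+\dots+X_k$. Let $\tau$ be a finite stopping time for their natural filtration, and let $\tau'$ be a copy of $\tau$ independent of $\{X_i\}$. If $\mathbb ET_{\tau'}^4<\infty$, then*
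$$
\frac1{13}\,\mathbb ET_{\tau'}^4\le\mathbb ET_\tau^4\le K\,\mathbb ET_{\tau'}^4.
$$
*For symmetric $X_i$, the constant $K$ can be replaced by $K_{\rm sym}$. All three constants are best possible.*

*Proof.* Let $\{X_i'\}$ be an independent copy of $\{X_i\}$. The variables $X_i'\mathbf 1_{\{\tau\ge i\}}$ form a decoupled version of $X_i\mathbf 1_{\{\tau\ge i\}}$, and their $n$-th partial sum has the law of $T_{\tau'\wedge n}$. Theorems 2.1 and 3.1 give the inequalities for $\tau\wedge n$.

Since $\mathbb ET_k^4$ is nondecreasing in $k$, we have $\mathbb ET_{\tau'\wedge n}^4\uparrow\mathbb ET_{\tau'}^4$. The martingale $T_{\tau\wedge n}$ is thus bounded in $\mathbb L^4$, so it converges to $T_\tau$ in $\mathbb L^4$, and we may let $n\to\infty$. Sharpness follows from the examples in Sections 2 and 3, stopped at $\tau\wedge n$. ∎

We finally consider the setting of [7], in which the summands need not be martingale differences.

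**Theorem 4.2.** *Let $K^*$ be the least constant such that*
$$
\mathbb E(S_n-\mathbb ES_n)^4\le K^*\,\mathbb E(S_n'-\mathbb ES_n')^4
$$
*for all $n$ and all adapted sequences in $\mathbb L^4$. Then $16.2<K^*<97$.*

*Proof.* As in [7], subtract $\mathbb Ed_i$ from $d_i$ and $e_i$, and separate the compensator $A=\sum\mathbb E[d_i|\mathcal F_{i-1}]$. Then $S_n=M+A$ and $S_n'=M'+A$, where $M$ is a martingale sum and $M'$ is its decoupled version. We have
$$
(M'+A)^4=\tfrac13(M')^4+A^4+4A^3M'+\tfrac23(M')^2(M'+3A)^2,
$$
and $\mathbb EA^3M'=0$ by conditioning on $\mathcal G$. Theorem 3.1(a) gives
$$
\mathbb E(S_n')^4\ge\frac{\mathbb EM^4}{3K}+\mathbb EA^4.
$$
By Hölder's inequality, $K^*\le\big(1+(3K)^{1/3}\big)^3<97$.

For the lower bound, put $q=u^4$ and $X_i=u^{-i}(B_i-q)$, where the $B_i$ are independent Bernoulli variables with parameter $q$. Let $\tau$ be the first $i$ with $B_i=0$, truncated at $n$. Put $d_i=X_i\mathbf 1_{\{\tau\ge i\}}$ for $i\le n$, and add the predictable summand $d_{n+1}=cu^{-\tau}$. Write $S$ and $S'$ for the resulting sums.

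For $i<n$, the event $\{\tau=i\}$ has probability $q^{i-1}(1-q)$. As $i\to\infty$, the value of $u^iS$ on this event tends to $u+u^2+u^3+c$. The conditional fourth moment of $u^iS'$ tends to $\mathbb E(c+Z)^4$, where $Z=\sum_{j\ge1}u^{j-1}(B_j-q)$. Adding cumulants gives
$$
\mathbb EZ^2=q(1+u^2),\qquad\mathbb EZ^3=\frac{q(1-q)(1-2q)}{1-u^3},\qquad\mathbb EZ^4=q(1-3u^4+6u^6+9u^8).
$$
Both fourth moments grow linearly in $n$. The contribution of $\{\tau=n\}$ and the common mean of $S$ and $S'$ remain bounded. Hence
$$
K^*\ge\frac{(u+u^2+u^3+c)^4}{\mathbb E(c+Z)^4}.
$$
For $u=0.72$ and $c=0.15$, the numerator exceeds $9.63$ and the denominator is less than $0.5941$. The ratio exceeds $16.2$. ∎

## 5. Concluding Remarks

For real martingales, the ratio of the kurtosis to the decoupled kurtosis has infimum $1/13$ and supremum $K$. Skewness of the increments affects these two extremes differently. It leaves the infimum unchanged, but it raises the supremum from $K_{\rm sym}$ to $K$.

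A predictable drift raises the upper constant further. We have not determined the exact value of $K^*$, and we do not expect the bound $97$ to be close to it. A special function for that problem would also have to depend on the accumulated conditional third moment. The sharp constants for higher even moments are not addressed here.
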